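\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Opt}{\mathcal{O}^{*}_{K}}

\begin{document}
\title{An Efficient Approximation Scheme for the Hitting Time Rank of Stubborn Sets in Reversible Consensus Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network consensus model, a set of $K$ stubborn nodes can be judged by the mean time a random walk needs to hit it. Hunt converted this time into a normalized rank and showed that a greedy method attains a fraction $1-1/e$ of the optimal rank. We replace $1-1/e$ by $1-\epsilon$. For every irreducible reversible walk, every starting distribution and every $K$, a deterministic algorithm attains this ratio in time $\exp(O(\epsilon^{-1}\log^2\epsilon^{-1}))$ times a fixed polynomial in the input length. Under the same assumptions, a cubic time algorithm attains $1-1/K$, and the classic greedy algorithm attains $1-3/(K+2)$. These results are close to the best possible. For some constant $c>0$ it is NP-hard to attain $1-c/K$, and under the Exponential Time Hypothesis the power of $\epsilon^{-1}$ in the running time cannot be lowered. Without reversibility we obtain the ratio $1-2/(K+1)$ in polynomial time. All of these ratios refer to the rank, and not to the hitting time itself.
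\end{abstract}

\section{Introduction}
In DeGroot's model \cite{DeGroot}, the agents of a network repeatedly replace their opinions by weighted averages of their neighbors' opinions. If a set $A$ of stubborn agents holds one fixed opinion, the other agents converge to it. The speed of convergence is governed by the time the associated random walk takes to reach $A$. This leads to the problem of choosing at most $K$ nodes to minimize $F(A)$, the mean first hitting time of $A$ \cite{Borkar}, \cite{Hunt}. Closely related problems arise in leader selection \cite{Clark} and in the study of group centrality \cite{MMG}, \cite{Xia}.

The known guarantees rest on the supermodularity of $F$ and the theorem of Nemhauser, Wolsey and Fisher \cite{NWF}. Each compares the reduction in $F$ below some baseline with the largest possible reduction. Hunt's normalized rank $\rho$ uses a baseline that lies between the value of the worst single node and twice that value. Proposition 1 of \cite{Hunt}, the result we improve, states that the greedy extension of a class of starter sets attains a fraction $1-1/e$ of the optimal rank. The refinements in \cite{Hunt17} and \cite{Hunt} depend on the instance, since they require a set that already beats the greedy solution. We know of no earlier constant above $1-1/e$ that holds for all instances and all $K$. Mavroforakis, Mathioudakis and Gionis \cite{MMG} proved that exact minimization of $F$ is NP-hard.

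Here we show that, for reversible walks, the rank has an efficient polynomial time approximation scheme whose dependence on the accuracy is essentially optimal under the Exponential Time Hypothesis (Theorem \ref{T:main}). The argument treats large and small $K$ separately.

In section \ref{S:large} we show that a fraction $1-O(1/K)$ of the optimal rank is easy to attain, and that Hunt's own method attains it. We use the classical Euclidean geometry of commute times \cite{Chandra}, \cite{Doyle}. For a walk started from its stationary distribution, a rate of $1/K$ in this geometry is a case of the Maurey--Jones lemma on convex approximation \cite{Jones}. For other starting distributions, including the uniform one on an irregular graph, $F$ is not a squared distance and another argument is needed. The closest earlier result for this part is the formula of Avena and Gaudilli\`ere \cite{AG} for the mean hitting time of the roots of a random forest. We use it to treat non-reversible walks.

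The main work is in section \ref{S:small}. For $K<1/\epsilon$, exhaustive search on $N$ nodes would take time $N^{O(1/\epsilon)}$. We show that it suffices to examine all pairs and the subsets of $N$ lists of candidates, each of a length that does not depend on $N$. The lists are analogous to the coresets for furthest neighbor queries known in planar metrics \cite{Kluk}. Ours exist on every graph, answer three averaged queries at once, and are built from the resolvents of a random walk. Section \ref{S:lower} gives the lower bounds, using a gap version of the vertex cover reduction in \cite{MMG}.

Some authors take the starting node of the greedy algorithm, or the best single node, as the baseline \cite{Borkar}, \cite{MMG}. That is a stricter measure than $\rho$. We claim no approximation scheme for it, nor for the ratio of $F$ to its minimum.

\section{Notation}
Let $P$ be the transition matrix of an irreducible Markov chain $(X_t)$ on a set $V$ of $N\ge2$ nodes, with stationary distribution $\pi$. Except in section \ref{S:nonrev}, the chain is reversible. Background can be found in \cite{AF}.

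For a non-empty $A\subseteq V$ let $T_A=\min\{t\ge0:X_t\in A\}$ and $h(i,A)=\mathbb{E}_i[T_A]$. We identify a node $v$ with the set $\{v\}$ and with the unit mass at $v$. If $y$ is a probability distribution on $V$, then $y_A$ denotes the distribution of $X_{T_A}$ when $X_0$ has distribution $y$. In particular, $v_A$ is the hitting distribution on $A$ from $v$. The principal submatrix of a matrix $Q$ on a set $B$ is written $Q[B]$.

The matrix $L=\mathrm{diag}(\pi)(I-P)$ is the Laplacian of a connected weighted graph. Its pseudoinverse defines an inner product
\[
\ip{f}{g}=f^TL^{+}g
\]
on the vectors whose entries sum to zero. Nodes and distributions thus become points of a Euclidean affine space. We put $s(v)=\|v-\pi\|^2$. The Green matrix $G_A$ is $L[A^c]^{-1}$, extended by zeros to $V\times V$. It is symmetric, and $G_A(i,j)\pi(j)$ is the expected number of visits to $j$ before $T_A$ for a walk started at $i$.

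For $W\subseteq V$ with $|W|\ge2$, let $L_W$ be the Schur complement of $L$ onto $W$. We use the following standard facts \cite{DB}. The matrix $L_W$ is the Laplacian of a connected weighted graph on $W$. Its pseudoinverse gives the same inner product as $L^+$ on zero-sum vectors supported in $W$. For $v\in W$ and $A=W\setminus v$, we have $G_A(v,v)=1/L_W(v,v)$ and $v_A(u)=-L_W(v,u)/L_W(v,v)$ for $u\in A$.

\section{Problem Setting}
Fix a starting distribution $\mu$ and an integer $1\le K<N$, and let
\[
F(A)=\sum_{i\in V}\mu(i)h(i,A).
\]
The objective of \cite{Hunt} is $N$ times this function with $\mu$ uniform. The factor $N$ affects none of the ratios below. The function $F$ is non-increasing, and $\Opt$ denotes a minimizer among the non-empty sets of at most $K$ nodes.

Let $M=\max_vF(v)>0$, which is called $F_{max}$ in \cite{Hunt}. Following Il'ev \cite{Ilev}, Hunt defines $F(\emptyset)$ as the maximum of $F(X)+F(Y)-F(X\cup Y)$ over disjoint non-empty sets $X,Y$. Monotonicity gives $M\le F(\emptyset)\le2M$. The normalized rank is
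\[
\rho(A)=\frac{F(\emptyset)-F(A)}{M-F_{min}},
\]
where $F_{min}<M$ is the value of a reference vertex cover. The denominator cancels when ranks are compared. In particular, for $0\le\theta\le1$,
\begin{equation}\label{E:convert}
F(S)\le\theta M\quad\Longrightarrow\quad\rho(S)\ge(1-\theta)\rho(\Opt).
\end{equation}

In statements about running time, $P$ and $\mu$ are rational, $K$ is part of the input, and $\ell$ is the input length.

\begin{theorem}\label{T:main}
Let $P$ be irreducible and reversible, and let $\mu$ be any distribution.
\begin{itemize}
\item[(a)] In $O(N^3)$ arithmetic operations one can find nested sets $S_1\subset\dots\subset S_N$ such that, for every $K<N$, $|S_K|=K$ and
\[
F(S_K)\le\frac{N-K}{K(N-1)}\,M,\qquad \rho(S_K)\ge\Big(1-\frac1K\Big)\rho(\Opt).
\]
\item[(b)] Given $0<\epsilon\le1/2$, a deterministic algorithm finds a set $S$ with $|S|\le K$ and
\[
\rho(S)\ge(1-\epsilon)\rho(\Opt)
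\]
in time $\exp(O(\epsilon^{-1}\log^2\epsilon^{-1}))\,\ell^{O(1)}$. The implied constants are absolute.
\item[(c)] The following lower bounds hold already for the uniform walk on unweighted graphs with $\mu$ uniform. There is a constant $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always attains the ratio $1-c/K$. Under the Exponential Time Hypothesis, the running time in (b) cannot be replaced by $\exp(O(\epsilon^{-a}))\,\ell^{O(1)}$ for any constant $a<1$.
\end{itemize}
\end{theorem}

The three parts are proved in sections \ref{S:back}, \ref{S:scheme} and \ref{S:lower}. We first collect some standard identities. By the strong Markov property,
\begin{equation}\label{E:markov}
F(A)-F(B)=\sum_{v\in B}\mu_B(v)h(v,A)\qquad(\emptyset\ne A\subseteq B).
\end{equation}

\begin{lemma}\label{L:geom}
Let $A$ be non-empty and let $y,y'$ be distributions.
\begin{itemize}
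\item[(i)] For every zero-sum vector $f$ we have $\ip{f}{y-y_A}=f^TG_Ay$. Hence $y_A$ is the orthogonal projection of $y$ onto the affine hull of $A$, and $\ip{y-y_A}{y'-y'_A}=y^TG_Ay'$. In particular,
\[
F(A)=\ip{\mu-\mu_A}{\pi-\pi_A},\qquad h(u,v)=\ip{u-v}{\pi-v}.
\]
\item[(ii)] Put $\alpha=G_A\mu$, $\beta=G_A\pi=h(\cdot,A)$ and $\gamma(v)=G_A(v,v)=\|v-v_A\|^2$. For $v\notin A$,
\[
\mathbb{P}_y(T_v<T_A)=\frac{(G_Ay)(v)}{\gamma(v)},\qquad F(A)-F(A\cup v)=\frac{\alpha(v)\beta(v)}{\gamma(v)}.
\]
In particular, $\alpha(v)$ and $\beta(v)$ lie in $[0,\gamma(v)]$.
\end{itemize}
\end{lemma}
\textbf{Proof:} The vector $LG_Ay$ equals $y$ outside $A$. At $a\in A$ it equals
\[
-\sum_j(G_Ay)(j)\pi(j)P(j,a)=-\mathbb{P}_y(T_A>0,\ X_{T_A}=a)=y(a)-y_A(a).
\]
Thus $LG_Ay=y-y_A$, which gives (i). The expected number of visits to $v$ before $T_A$ is $(G_Ay)(v)\pi(v)$. It is also $\mathbb{P}_y(T_v<T_A)\gamma(v)\pi(v)$. This gives the first formula of (ii), and (\ref{E:markov}) gives the second. $\Box$

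\medskip
Two consequences of part (i) are
\begin{equation}\label{E:s}
F(v)=s(v)+\ip{\mu-\pi}{\pi-v},\qquad h(v,u)-h(u,v)=s(u)-s(v).
\end{equation}

\noindent\textbf{REMARK:} The lemma also sharpens the bottleneck bound in Corollary 1 of \cite{Hunt}. Let $B=A^c\ne\emptyset$, let $\Phi(B)$ be its bottleneck ratio, and let $\Psi$ be the entrance distribution into $B$ at stationarity. Hunt's accessibility is $d(i,A)=\mathbb{P}_\Psi(T_i<T_A)$. Since $L[B]\mathbf 1=\pi(B)\Phi(B)\Psi$, part (ii) gives $d(i,A)=1/(\pi(B)\Phi(B)\gamma(i))$. Therefore
\[
h(i,A)=\frac{\mathbb{P}_\pi(T_i<T_A\mid X_0\in B)}{\Phi(B)\,d(i,A)}\le\frac{1}{\Phi(B)\,d(i,A)}\qquad(i\in B).
\]
So both the additive term and the factor counting uncovered edges can be dropped from that bound.

\section{Near Optimal Sets of Large Cardinality}\label{S:large}
\subsection{Algorithm description and an example}\label{S:back}
Start with $S_N=V$, and obtain $S_{k-1}$ from $S_k$ by deleting the node whose removal increases $F$ the least. This backward greedy rule was studied for supermodular functions in \cite{Ilev} and suggested for the present problem in \cite{Hunt17}.

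\begin{lemma}\label{L:delete}
If $|S|=k\ge2$, some $v\in S$ satisfies
\[
F(S\setminus v)-F(S)\le\frac{M-F(S)}{(k-1)^2}.
\]
\end{lemma}
\textbf{Proof:} Let $\gamma_v$ be the squared distance from $v$ to the affine hull of $S\setminus v$. By Lemma \ref{L:geom}(ii), deleting $v$ increases $F$ by $\mu_S(v)\pi_S(v)\gamma_v$. Let $\Delta$ be the smallest of these numbers. We may assume $\Delta>0$.

For $v\in S$, orthogonality gives $F(v)=F(S)+\ip{\mu_S-v}{\pi_S-v}$. Averaging with the weights $\pi_S(v)$ yields
\[
M-F(S)\ge\sum_{v\in S}\pi_S(v)\|v-\pi_S\|^2.
\]
Now $v-\pi_S=(1-\pi_S(v))(v-y)$ for a distribution $y$ on $S\setminus v$, and $\|v-y\|^2\ge\gamma_v$. By the Cauchy--Schwarz inequality,
\[
M-F(S)\ge\Delta\sum_{v\in S}\frac{(1-\pi_S(v))^2}{\mu_S(v)}\ge\Delta\Big(\sum_{v\in S}(1-\pi_S(v))\Big)^2=\Delta(k-1)^2.\quad\Box
\]

\noindent\textbf{Proof of Theorem \ref{T:main}(a):} The lemma gives $M-F(S_{k-1})\ge(1-(k-1)^{-2})(M-F(S_k))$. Since $F(V)=0$,
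\[
M-F(S_K)\ge M\prod_{j=K}^{N-1}\Big(1-\frac1{j^2}\Big)=\frac{(K-1)N}{K(N-1)}\,M.
\]
This is the bound on $F$, and (\ref{E:convert}) gives the bound on $\rho$. To implement the rule, maintain $L_S$, $\mu_S$ and $\pi_S$. The cost of deleting $v$ is $\mu_S(v)\pi_S(v)/L_S(v,v)$. One step of Gaussian elimination updates all three objects in $O(N^2)$ operations. $\Box$

\medskip
For the uniform walk on the complete graph with $\mu$ uniform, every $K$ element set has $F=(N-K)(N-1)/(NK)$. Thus the bound on $F(S_K)$ is attained for all $N$ and $K$.

\subsection{Quality of the greedy extension}
Hunt's method extends each starter set of size $m$ greedily to size $K$ and offers the best result $S^*$. As in Proposition 1 of \cite{Hunt}, assume that the $m$ stage greedy solution is one of the starter sets. Then $S^*$ is at least as good as the classic greedy solution. The following bound exceeds $1-1/e$ for all $K\ge7$.

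\begin{proposition}
For an irreducible reversible chain, the classic greedy solution, and hence $S^*$, has $F\le3M/(K+2)$ and rank at least $(1-\frac{3}{K+2})\rho(\Opt)$.
\end{proposition}
\textbf{Proof:} Let $A$ be a non-empty proper subset, take $\alpha,\beta,\gamma$ from Lemma \ref{L:geom}, and let $\Delta$ be the largest decrease in $F$ obtained by adding one node. Then $\alpha\beta\le\Delta\gamma$ and $\beta\le\gamma$ at every node, so $(\alpha-\Delta)_+\beta\le\Delta(\gamma-\beta)$.

The sum $\sum_v\pi(v)(\gamma(v)-\beta(v))$ is the variance of the vector $v-v_A$ when $v$ has distribution $\pi$. An orthogonal projection does not increase variance, so the sum is at most $\sum_v\pi(v)s(v)$. By (\ref{E:s}) this equals $\sum_v\pi(v)F(v)\le M$. The measure $g(v)=\pi(v)(\alpha(v)-\Delta)_+$ therefore satisfies $\sum_vg(v)\beta(v)\le\Delta M$.

The total mass of $g$ is at least $F(A)-\Delta$. Also, $g(v)$ is at most the expected number of visits to $v$ before $T_A$. The strong Markov property at the first visit to $\{\beta\le t\}$ then gives $g\{\beta\le t\}\le t$. Hence
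\[
\Delta M\ge\int_0^\infty g\{\beta>t\}\,dt\ge\tfrac12(F(A)-\Delta)^2.
\]
If $Mx_k$ is the value of the greedy set of size $k$, this says that $x_{k+1}+x_{k+1}^2/2\le x_k$. We have $x_1\le1$, and
\[
\frac3{k+3}+\frac9{2(k+3)^2}\ge\frac3{k+2}.
\]
Induction gives $x_k\le3/(k+2)$. Now apply (\ref{E:convert}). $\Box$

\subsection{Walks that are not reversible}\label{S:nonrev}
\begin{proposition}
For any irreducible chain and any $\mu$, one can find in polynomial time a $K$ element set $S$ with $\rho(S)\ge(1-\frac{2}{K+1})\rho(\Opt)$. Hence the ratio $1-\epsilon$ is attainable in time $N^{O(1/\epsilon)}\ell^{O(1)}$.
\end{proposition}
\textbf{Proof:} Put $Q=I-P$, $Q'=Q+\mathbf1\mu^T$ and $w(A)=\det Q[A^c]>0$. The matrix determinant lemma gives $\det Q'[A^c]=w(A)(1+F(A))$. The spectrum of $Q'$ is that of $Q$ with $0$ replaced by $1$. Let $e_j$ be the sum of the principal minors of $Q$ of order $j$, with $e_0=1$. It follows that
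\[
\frac{\sum_{|A|=K}w(A)F(A)}{\sum_{|A|=K}w(A)}=\frac{e_{N-K-1}}{e_{N-K}}.
\]
This is the formula of Avena and Gaudilli\`ere \cite{AG}. The case $K=1$ shows that $e_{N-2}/e_{N-1}\le M$.

Holtz \cite{Holtz} proved that the numbers $c_j=e_j/\binom Nj$ of an $M$-matrix satisfy $c_j^2\ge c_{j-1}c_{j+1}$. This applies to $Q$, which is the limit of the nonsingular $M$-matrices $Q+tI$. Thus $c_{N-K-1}/c_{N-K}\le c_{N-2}/c_{N-1}$, and the average above is at most
\[
\frac{2(N-K)}{(K+1)(N-1)}\,M\le\frac{2M}{K+1}.
\]

For any set $S$, the sums of $w$ and of $w(1+F)$ over the $K$ element supersets of $S$ are, up to sign, coefficients of the characteristic polynomials of $Q[S^c]$ and $Q'[S^c]$. If $|S|<K$, the weighted average of $F$ over these supersets is a convex combination of the corresponding averages for the sets $S\cup v$. So we can add nodes one at a time without increasing the average, and (\ref{E:convert}) gives the first claim. For the second, use exhaustive search when $K+1<2/\epsilon$. $\Box$

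\section{Short Lists of Candidates for Sets of Small Cardinality}\label{S:small}
We return to reversible chains and proceed in three steps. We first confine the search to a region of bounded diameter. We then show that a node can be replaced by any similar node that passes three linear tests. Finally we construct a small set that always contains such a replacement.

\subsection{Restriction to a window}
Commute times can be arbitrarily large compared with $M$. To control them we order the nodes by $s$, which is the ordering of Coppersmith, Tetali and Winkler \cite{CTW}. For $0<\epsilon\le1$ and $x\in V$, define the window
\[
V_x=\{v:\ s(x)\le s(v)\le s(x)+8M/\epsilon\}.
\]

\begin{lemma}\label{L:window}
Any $u,v\in V_x$ satisfy $\|u-v\|^2\le12M/\epsilon$. Moreover, let $A$ be non-empty and let $x$ minimize $s$ on $A$. Then either $A\subseteq V_x$, or some $b\in A$ satisfies $F(\{x,b\})\le F(A)+\epsilon M$.
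\end{lemma}
\textbf{Proof:} By (\ref{E:markov}), $F(u)+F(v)-2F(\{u,v\})$ is a convex combination of $h(u,v)$ and $h(v,u)$. So the smaller of these two times is at most $2M$. By (\ref{E:s}),
\begin{equation}\label{E:order}
s(v)\le s(u)\quad\Longrightarrow\quad h(u,v)\le2M,\qquad 0\le h(v,u)-(s(u)-s(v))\le2M.
\end{equation}
The first claim follows because $\|u-v\|^2=h(u,v)+h(v,u)$.

Put $\tau=4M/\epsilon$ and suppose that some $z\in A$ has $s(z)>s(x)+2\tau$. Let $A^+=\{v\in A:s(v)\ge s(x)+\tau\}$ and $A^-=A\setminus A^+$. Choose $b\in A^+$ to maximize $h(b,x)$.

Every $v\in A^-$ has $h(v,z)\ge\tau$. So (\ref{E:markov}) gives $M\ge F(z)-F(A)\ge\tau\mu_A(A^-)$, that is, $\mu_A(A^-)\le\epsilon/4$. By (\ref{E:markov}) and (\ref{E:order}),
\[
F(x)-F(A)\le h(b,x)+\epsilon M/2.
\]
Similarly $h(x,b)\ge\tau$, so $M\ge F(b)\ge\tau\,\mathbb{P}_\mu(T_x<T_b)$. Therefore
\[
F(x)-F(\{x,b\})\ge(1-\epsilon/4)h(b,x)\ge h(b,x)-\epsilon M/2.
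\]
Subtracting the two estimates proves the second claim. $\Box$

\subsection{Exchanging one node}
The effect of exchanging a node depends on its hitting times to and from all the other selected nodes. Nevertheless, three averages suffice to control it, however many nodes are selected.

\begin{lemma}\label{L:exchange}
Let $B$ be non-empty and $v\notin B$. There are distributions $y_1,y_2,y_3$ with the following property. If $\eta>0$ and a node $u$ satisfies
\[
|s(u)-s(v)|\le\eta,\quad|F(u)-F(v)|\le\eta,\quad\ip{\pi-y_i}{u-v}\ge-\eta\quad(i=1,2,3),
\]
then $F(B\cup u)\le F(B\cup v)+9\eta$.
\end{lemma}
\textbf{Proof:} Apply Lemma \ref{L:geom} to $B$. Write $\alpha,\beta,\gamma$ for the values at $v$ and $\alpha',\beta',\gamma'$ for the values at $u$. Put
\[
a=\alpha/\gamma=\mathbb{P}_\mu(T_v<T_B),\qquad b=\beta/\gamma=\mathbb{P}_\pi(T_v<T_B).
\]
Adding $v$ to $B$ decreases $F$ by $\Delta=ab\gamma$.

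A walk that visits $v$ before $B$ goes on to enter $B$ with distribution $v_B$. Hence $\mu_B\ge av_B$ and $\pi_B\ge bv_B$ entrywise, and
\[
\nu=b(\mu_B-av_B)+a(\pi_B-bv_B)
\]
is a non-negative measure of mass $m=a+b-2ab\le a+b$. Take $y_1=\mu_B$, $y_2=\pi_B$ and $y_3=\nu/m$. If $m=0$, let $y_3$ be arbitrary.

Write $c(y)=\ip{\pi-y}{u-v}$, $\dot s=s(u)-s(v)$ and $\dot F=F(u)-F(v)$. By (\ref{E:s}), $\ip{\mu-\pi}{u-v}=\dot s-\dot F$. Lemma \ref{L:geom}(i) and the inequality $\gamma'\le\|u-v_B\|^2$ give
\[
\alpha'-\alpha=c(\mu_B)+\dot s-\dot F,\qquad\beta'-\beta=c(\pi_B),\qquad\gamma'-\gamma\le\dot s+2c(v_B).
\]
Thus $\xi_1=\alpha'-\alpha+3\eta$ and $\xi_2=\beta'-\beta+3\eta$ are non-negative. Furthermore,
\begin{align*}
b(\alpha'-\alpha)+a(\beta'-\beta)-ab(\gamma'-\gamma)&\ge m\,c(y_3)+b(1-a)\dot s-b\dot F\\
&\ge-3\eta(a+b),
\end{align*}
so $b\xi_1+a\xi_2\ge ab(\gamma'-\gamma)$. It follows that
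\[
(\alpha'+3\eta)(\beta'+3\eta)=(\alpha+\xi_1)(\beta+\xi_2)\ge\Delta\gamma+\gamma(b\xi_1+a\xi_2)\ge\Delta\gamma'.
\]
If $\gamma'\ge3\eta$, divide by $\gamma'$ and use $\alpha',\beta'\le\gamma'$ to get $\Delta\le\alpha'\beta'/\gamma'+9\eta$, which is the claim. If $\gamma'<3\eta$, a case that includes $u\in B$, then $\Delta\le\alpha\le\alpha'+3\eta<6\eta$. The claim then follows from $F(B\cup u)\le F(B)$. $\Box$

\subsection{Small representative sets}
Say that $U\subseteq W$ \emph{represents $W$ with error $\eta$} if, for every $v\in W$ and all distributions $y_1,y_2,y_3$ on $V$, some $u\in U$ satisfies
\[
\ip{\pi-y_i}{u-v}\ge-\eta\qquad(i=1,2,3).
\]
The tests are linear in $u-v$. So if $U$ represents $W$ with error $\eta$, and $U'$ represents $U$ with error $\eta'$, then $U'$ represents $W$ with error $\eta+\eta'$.

\begin{lemma}\label{L:thin}
Let $p\ge1$ be an integer. Suppose that $W$ has $n\ge2^{500p^2}$ nodes and that $\|u-v\|^2\le D$ on $W$. In polynomial time one can find a subset of at most $63n/64$ nodes that represents $W$ with error $2^{-p}D$.
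\end{lemma}
\textbf{Proof:} We construct a stochastic matrix $q$ such that, for at least half of the nodes $v$, a node drawn from $q(v,\cdot)$ passes any one test with probability at least $4/5$. We then delete a set of such nodes that $q$ is likely to leave.

\smallskip\noindent\emph{Step 1: the matrix $q$.} Define a distribution on $W$ by $\lambda(v)=\frac12(\pi_W(v)+1/n)$, and let
\[
\mathcal L=\mathrm{diag}(\lambda)^{-1}L_W,\qquad R_t=(I+t\mathcal L)^{-1}\quad(t>0).
\]
Since $-\mathcal L$ generates a continuous time chain that is reversible with respect to $\lambda$, each $R_t$ is stochastic and reversible with respect to $\lambda$. Set
\[
\delta=2^{-p},\quad\zeta=\delta/64,\quad\sigma=\zeta^2/2,\quad J=10(p+2),\quad t_j=\zeta D\sigma^j\ \ (0\le j\le J),
\]
and let $q=\frac1J\sum_{j=1}^JR_{t_j}$. For $1\le j\le J$ put
\[
d_j(u,v)=\|R_{t_{j-1}}(u,\cdot)-R_{t_{j-1}}(v,\cdot)\|,\qquad
E(v)=\frac1J\sum_{j=1}^J\sum_uR_{t_j}(v,u)\,d_j(u,v)^2.
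\]
Call $v$ \emph{regular} if $E(v)\le\zeta^2D$ and $q(v,v)\le1/8$.

\smallskip\noindent\emph{Step 2: at least half of the nodes are regular.} Let $\theta_k$ be the non-zero eigenvalues of $\mathcal L$, with eigenfunctions $\psi_k$ that are orthonormal with respect to $\lambda$. A zero-sum vector $f$ on $W$ has $\|f\|^2=\sum_k(f^T\psi_k)^2/\theta_k$. Averaging $\|u-v\|^2\le D$ over independent $u,v$ with distribution $\lambda$ gives
\[
\sum_k1/\theta_k\le D/2.
\]
For each $k$,
\[
\sum_{u,v}\lambda(v)R_t(v,u)(\psi_k(u)-\psi_k(v))^2=2\Big(1-\frac1{1+t\theta_k}\Big)\le2t\theta_k.
\]
Using $(1+x)^2\ge4x$, we obtain
\[
\sum_{u,v}\lambda(v)R_{t_j}(v,u)\,d_j(u,v)^2\le\sum_k\frac{2t_j}{(1+t_{j-1}\theta_k)^2}\le\frac\sigma2\sum_k\frac1{\theta_k}\le\frac{\sigma D}4.
\]
Since $\lambda\ge1/(2n)$, the uniform average of $E$ is at most $\sigma D/2=\zeta^2D/4$. So at most $n/4$ nodes violate the first condition.

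Next, $\mathrm{tr}\,q\le1+D/(2t_J)\le D/t_J$, and
\[
\log_2(32D/t_J)=20p^2+171p+271\le500p^2.
\]
Thus $\mathrm{tr}\,q\le n/32$, and at most $n/4$ nodes violate the second condition.

\smallskip\noindent\emph{Step 3: one test is passed with probability at least $4/5$.} Fix a regular node $v$ and a distribution $y$ on $V$. Let $\phi=L_W^+(\pi_W-y_W)$. By Lemma \ref{L:geom}(i),
\[
\phi(u)-\phi(v)=\ip{\pi-y}{u-v}\qquad(u\in W).
\]
Call $u$ \emph{bad} if $\phi(u)<\phi(v)-\delta D$.

The distributions $\pi_W$ and $y_W$ lie in the convex hull of $W$, so $\|\pi_W-y_W\|^2\le D$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{E:lip}
|\phi(u)-\phi(v)|\le D,\qquad|R_{t_{j-1}}\phi(u)-R_{t_{j-1}}\phi(v)|\le\sqrt D\,d_j(u,v).
\end{equation}
Because $y_W\ge0$, we also have $\mathcal L\phi=(\pi_W-y_W)/\lambda\le2$. Therefore
\begin{equation}\label{E:sub}
\phi-R_{t_j}\phi=t_jR_{t_j}\mathcal L\phi\le2t_j\le2\zeta D\qquad(0\le j\le J).
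\end{equation}
Hence the numbers $a_j=R_{t_j}\phi(v)-\phi(v)+\delta D$ all lie in $[\delta D/2,\,2D]$.

For $1\le j\le J$ consider
\[
Z_j(u)=R_{t_{j-1}}\phi(v)-\phi(u)+\sqrt D\,d_j(u,v)+2\zeta D.
\]
By (\ref{E:lip}) and (\ref{E:sub}), $Z_j\ge0$ on $W$. At a bad node, $Z_j>a_{j-1}$. Draw $u$ from $R_{t_j}(v,\cdot)$, and let $\bar d_j$ be the mean of $d_j(u,v)$. Markov's inequality and $1-x\le-\ln x$ give
\[
\mathbb{P}(u\text{ is bad})\le\frac{a_{j-1}-a_j+\sqrt D\,\bar d_j+2\zeta D}{a_{j-1}}
\le\ln\frac{a_{j-1}}{a_j}+\frac{2(\sqrt D\,\bar d_j+2\zeta D)}{\delta D}.
\]
Now average over $j$. The logarithms telescope, and the average of the $\bar d_j$ is at most $\sqrt{E(v)}\le\zeta\sqrt D$. We conclude that
\begin{equation}\label{E:bad}
q(v,\{u:u\text{ is bad}\})\le\frac{\ln(4/\delta)}J+\frac{6\zeta}\delta=\frac{\ln2}{10}+\frac6{64}<\frac15.
\end{equation}

\smallskip\noindent\emph{Step 4: deletion.} Distribute the $n'\ge n/2$ regular nodes among $16$ groups, one at a time. Put each node $v$ in a group that minimizes the sum of $q(u,v)+q(v,u)$ over its current members $u$. At the end, the sum of $q(v,u)$ over ordered pairs of distinct nodes in a common group is at most $n'/16$. So at least $n'/2$ regular nodes send mass at most $1/8$ to the other members of their group.

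Some group contains a set $X$ of at least $n'/32\ge n/64$ such nodes. By regularity, $q(v,X)\le1/4$ for all $v\in X$. Given $v\in X$ and $y_1,y_2,y_3$, inequality (\ref{E:bad}) shows that $X$ and the three bad sets together have mass at most $1/4+3/5<1$ under $q(v,\cdot)$. Thus some $u\in W\setminus X$ passes all three tests. For $v\notin X$ take $u=v$. Hence $W\setminus X$ represents $W$ with error $\delta D$.

The construction uses only $q$ and $E$, which do not depend on the tests. For rational $D$ they are computed exactly with $J=O(\log n)$ inversions of rational matrices of polynomial bit length. $\Box$

\begin{corollary}\label{C:rep}
Suppose that $\|u-v\|^2\le D$ on $W$ and that $0<\eta\le D/2$. In polynomial time one can find a set of at most $\exp(O(\log^2(D/\eta)))$ nodes that represents $W$ with error $\eta$.
\end{corollary}
\textbf{Proof:} Fix an integer $p_0\ge1$. While the current set has at least $2^{500p_0^2}$ nodes, apply Lemma \ref{L:thin} to it with the largest admissible $p$. A given $p$ is used only while the size lies between $2^{500p^2}$ and $2^{500(p+1)^2}$, and hence $O(p)$ times. The total error is
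\[
D\sum_{p\ge p_0}O(p2^{-p})=O(p_02^{-p_0})D.
\]
This is at most $\eta$ for a suitable $p_0=O(\log(D/\eta))$. Each round is computed afresh from $L$, $\pi$ and the current set, so bit lengths do not accumulate. $\Box$

\subsection{The approximation scheme}\label{S:scheme}
\begin{proposition}\label{P:add}
Let the chain be irreducible and reversible, $K\ge2$ and $0<\epsilon\le1/2$. A set $S$ with $|S|\le K$ and $F(S)\le F(\Opt)+\epsilon M$ can be found deterministically in time $\exp(O(K\log^2(K/\epsilon)))\,\ell^{O(1)}$.
\end{proposition}
\textbf{Proof:} We may round $\epsilon$ down to a power of $2$. Put $D=12M/\epsilon$ and $\eta=\epsilon M/(9K)$, so that $D/\eta=108K/\epsilon^2$.

For each $x\in V$, divide the window $V_x$ into classes according to the values of $\lfloor s(v)/\eta\rfloor$ and $\lfloor F(v)/\eta\rfloor$. There are $O((D/\eta)^2)$ classes, and by Lemma \ref{L:window} each has squared diameter at most $D$. Apply Corollary \ref{C:rep} to each class, and let $U_x$ consist of $x$ and all the resulting representatives. Then
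\[
|U_x|\le\exp(O(\log^2(K/\epsilon))).
\]
Evaluate $F$ on every set of one or two nodes, and on every non-empty subset of size at most $K$ of each $U_x$. Offer the best set found. This takes the stated time.

Let $x$ minimize $s$ on $\Opt$. If $\Opt\not\subseteq V_x$, Lemma \ref{L:window} shows that one of the pairs is good enough. Otherwise start from $A=\Opt$. While $A$ contains a node $v\notin U_x$, put $B=A\setminus v$, which contains $x$. Some representative $u$ of the class of $v$ satisfies the hypotheses of Lemma \ref{L:exchange} for $B$ and $v$. Replace $A$ by $B\cup u$. After at most $K$ exchanges we have $A\subseteq U_x$, $|A|\le K$ and
\[
F(A)\le F(\Opt)+9K\eta=F(\Opt)+\epsilon M.\quad\Box
\]

\noindent\textbf{Proof of Theorem \ref{T:main}(b):} If $K=1$, try every node. If $K\ge1/\epsilon$, use part (a). Otherwise apply Proposition \ref{P:add} with $\epsilon/2$, which takes the stated time because $K<1/\epsilon$. Part (a) gives $F(\Opt)\le M/2$, so $F(\emptyset)-F(\Opt)\ge M/2$. The additive error $\epsilon M/2$ therefore costs at most a fraction $\epsilon$ of the optimal rank. $\Box$

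\section{Limits on Further Improvement}\label{S:lower}
We use Dinur's PCP theorem with quasi-linear proof length \cite{Dinur}, followed by the linear size reductions to bounded occurrence satisfiability and to vertex cover \cite{PY}. Together they give constants $d$ and $\xi>0$ and a polynomial time map with the following properties. A 3-CNF formula with $m$ clauses is sent to a graph $H$ of maximum degree at most $d$ on $n\le m(\log m)^{O(1)}$ nodes, where $3$ divides $n$. If the formula is satisfiable, $H$ has a vertex cover of size $2n/3$. If not, every vertex cover has at least $(2/3+\xi)n$ nodes. The Exponential Time Hypothesis implies that satisfiability of such formulas cannot be decided in time $2^{o(m)}$ \cite{IPZ}.

\medskip\noindent\textbf{Proof of Theorem \ref{T:main}(c):} Add to $H$ a node adjacent to all the others. Take the uniform walk on the new graph, with $\mu$ uniform, $N=n+1$ and $K=2n/3+1$. The graph has at most $(d/2+1)n$ edges and diameter at most $2$. A commute time is twice the number of edges times an effective resistance \cite{Chandra}, so
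\[
F(\emptyset)\le2M\le4(d+2)n.
\]

If the formula is satisfiable, the new graph has a vertex cover of size $K$, and $F(\Opt)=(N-K)/N$.

Suppose it is not satisfiable, and let $1\le|A|\le K$. Let $Z$ be the set of endpoints of the edges of $H$ that $A$ does not cover. The nodes of $H$ in $A\cup Z$ form a vertex cover, so $|Z|\ge\xi n-1$. Each $i\in Z$ has $h(i,A)\ge1+1/(d+1)$. For large $n$ this gives
\[
F(A)\ge\frac{N-K}N+g,\qquad g=\frac{\xi}{2(d+1)}.
\]

A set $S$ with $\rho(S)\ge(1-c/K)\rho(\Opt)$ satisfies
\[
F(S)\le F(\Opt)+\frac cKF(\emptyset)\le F(\Opt)+6c(d+2).
\]
Choose $c$ with $6c(d+2)<g$. Then the value $F(S)$ decides satisfiability, which proves the first claim. For the second, take $\epsilon=c/K$, so that $1/\epsilon\le m(\log m)^{O(1)}$. A running time of $\exp(O(\epsilon^{-a}))\,\ell^{O(1)}$ with $a<1$ would then be $2^{o(m)}$. $\Box$

\section{Conclusion}
We studied the choice of $K$ stubborn nodes under Hunt's normalized rank. Supermodularity gives the ratio $1-1/e$, but the structure of hitting times gives much more. For irreducible walks, polynomial time algorithms lose only a fraction $O(1/K)$ of the optimal rank, and this order cannot be improved unless $\mathrm P=\mathrm{NP}$. For reversible walks, short lists of candidates reduce the loss to any $\epsilon$, with a running time whose power of $1/\epsilon$ in the exponent is optimal under the Exponential Time Hypothesis. Our proofs use only $M\le F(\emptyset)\le2M$, so the results also hold for the unnormalized rank $r$ of \cite{Hunt}, whose baseline is $M$.

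The constants in Lemma \ref{L:thin} are far too large for computation, so the backward greedy rule is the method to use in practice. We leave open whether the lists can be given length polynomial in $K/\epsilon$, and whether Theorem \ref{T:main}(b) holds without reversibility.

\begin{thebibliography}{99}
\bibitem{AF} D. Aldous, J. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.
\bibitem{AG} L. Avena, A. Gaudilli\`ere, Random spanning forests, Markov matrix spectra and well distributed points, arXiv:1310.1723.
\bibitem{Borkar} V. S. Borkar, J. Nair, N. Sanketh, Manufacturing consent, \emph{48th Annual Allerton Conference}, 2010, 1550--1555.
\bibitem{Chandra} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, P. Tiwari, The electrical resistance of a graph captures its commute and cover times, \emph{Comput. Complexity} 6 (1996), 312--340.
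\bibitem{Clark} A. Clark, B. Alomair, L. Bushnell, R. Poovendran, Minimizing convergence error in multi-agent systems via leader selection: a supermodular optimization approach, arXiv:1306.4949.
\bibitem{CTW} D. Coppersmith, P. Tetali, P. Winkler, Collisions among random walks on a graph, \emph{SIAM J. Discrete Math.} 6 (1993), 363--374.
\bibitem{DeGroot} M. H. DeGroot, Reaching a consensus, \emph{J. Amer. Statist. Assoc.} 69 (1974), 118--121.
\bibitem{Dinur} I. Dinur, The PCP theorem by gap amplification, \emph{J. ACM} 54 (2007), article 12.
\bibitem{DB} F. D\"orfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, \emph{IEEE Trans. Circuits Syst. I} 60 (2013), 150--163.
\bibitem{Doyle} P. G. Doyle, J. Steiner, Commuting time geometry of ergodic Markov chains, arXiv:1107.2612.
\bibitem{Holtz} O. Holtz, $M$-matrices satisfy Newton's inequalities, \emph{Proc. Amer. Math. Soc.} 133 (2005), 711--717.
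\bibitem{Hunt17} F. Y. Hunt, Finding optimal sinks for random walkers in a network, arXiv:1704.02365.
\bibitem{Hunt} F. Y. Hunt, Using first hitting times to find sets that maximize the convergence rate to consensus, arXiv:1812.08881.
\bibitem{Ilev} V. P. Il'ev, An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function, \emph{Discrete Appl. Math.} 114 (2001), 131--146.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001), 512--530.
\bibitem{Jones} L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, \emph{Ann. Statist.} 20 (1992), 608--613.
\bibitem{Kluk} K. Kluk, H. Le, W. Nadara, M. Pilipczuk, H. Tierno, Vinayak, A polynomial coreset for furthest neighbor in planar metrics, arXiv:2603.28100.
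\bibitem{MMG} C. Mavroforakis, M. Mathioudakis, A. Gionis, Absorbing random-walk centrality: theory and algorithms, arXiv:1509.02533.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, M. L. Fisher, An analysis of approximations for maximizing submodular set functions I, \emph{Math. Programming} 14 (1978), 265--294.
\bibitem{PY} C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, \emph{J. Comput. System Sci.} 43 (1991), 425--440.
\bibitem{Xia} H. Xia, W. Xu, Z. Zhang, Z. Zhang, Means of hitting times for random walks on graphs: connections, computation, and optimization, arXiv:2412.11160.
\end{thebibliography}
\end{document}
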